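\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Exact Almost Sure Rates for the Block Bootstrap of the Sample Mean and of $U$-Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharipov and Wendler proved that the nonoverlapping block bootstrap is strongly consistent for near epoch dependent data if the block length is kept constant between powers of two. Under their moment and rate assumptions for the sample mean, and with strong mixing in place of absolute regularity, we find the exact almost sure order of the bootstrap error, including the constant, for general block lengths. The order depends on how often the block length changes. Rare changes lead to a law of the iterated logarithm, whereas the usual choice $\lfloor cn^a\rfloor$ leads to a law of the single logarithm. We deduce the optimal almost sure rate and a sharp bound for data-driven block lengths. The results extend to nondegenerate $U$-statistics. For these we also obtain strong consistency under the conditions that Sharipov and Wendler used for weak consistency.
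\end{abstract}

\noindent{\itshape keywords:} block bootstrap, near epoch dependence, $U$-statistics, law of the iterated logarithm, law of the single logarithm

\section{Introduction}

\subsection{Dependent Random Variables}

A time series that is not mixing can often be written as a function of a mixing process, with little influence from distant coordinates. We work in this framework.

\begin{definition}
Let $(Z_t)_{t\in\Z}$ be stationary and $\F_a^b=\sigma(Z_t:a\le t\le b)$. Its coefficients of strong mixing and of absolute regularity are
\begin{align*}
\alpha(m)&=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\F_{-\infty}^0,\ B\in\F_m^\infty\},\\
\beta(m)&=E\sup\{|P(B|\F_{-\infty}^0)-P(B)|:B\in\F_m^\infty\}\ge\alpha(m).
\end{align*}
For an integrable sequence $Y_t=f((Z_{t+j})_{j\in\Z})$ put $Y_t^{(m)}=E(Y_t|\F_{t-m}^{t+m})$. The sequence is near epoch dependent on $(Z_t)$ with approximation constants $a_m$ if $E|Y_0-Y_0^{(m)}|\le a_m\to0$.
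\end{definition}

\begin{definition}
A centered near epoch dependent sequence $(Y_t)$ satisfies
\begin{itemize}
\item[(A)] if $E|Y_0|^{2+\delta}<\infty$ and $a_m^{\delta/(1+\delta)}+\alpha(m)^{\delta/(2+\delta)}=O(m^{-1-\rho})$ for some $\delta,\rho>0$;
\item[(B)] if $E|Y_0|^{4+\delta}<\infty$ and $\sum_m m^2\theta_m<\infty$ for some $\delta>0$, where
\[
\theta_m=a_m^{\delta/(3+\delta)}+\alpha(m)^{\delta/(4+\delta)}.
\]
\end{itemize}
\end{definition}

Condition (B) implies (A). With $\gamma_j=EY_0Y_j$, we define under (A) and (B), respectively,
\[
\sigma^2=\sum_{j\in\Z}\gamma_j,\qquad b=\frac2{\sigma^2}\sum_{j\ge1}j\gamma_j .
\]
We assume throughout that $\sigma^2>0$.

\begin{example}
A linear process $\sum_{j\ge0}c_jZ_{t-j}$ with independent innovations has $a_m\le C\sum_{j>m}|c_j|$. Other examples are GARCH(1,1) processes (Hansen \cite{hans}) and orbits of piecewise expanding maps (Hofbauer and Keller \cite{hofb}). If $a_m$ and $\alpha(m)$ decay geometrically, (A) and (B) are just moment conditions.
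\end{example}

\subsection{$U$-Statistics}

Let the observations $X_t$ be a real functional of $(Z_t)$ and let $h:\R^2\to\R$ be symmetric and measurable. For independent copies $X,X'$ of $X_1$, assume that $E|h(X,X')|<\infty$ and put
\[
\theta=Eh(X,X'),\quad h_1(x)=Eh(x,X)-\theta,\quad h_2(x,y)=h(x,y)-h_1(x)-h_1(y)-\theta.
\]
Hoeffding's decomposition \cite{hoef} of the $U$-statistic with kernel $h$ reads
\begin{equation}\label{hoeff}
U_n(h)=\frac1{n(n-1)}\sum_{1\le t\ne t'\le n}h(X_t,X_{t'})=\theta+\frac2n\sum_{t=1}^nh_1(X_t)+U_n(h_2).
\end{equation}
The degenerate part will enter our assumptions only through
\[
D_n=\sum_{t_1,\dots,t_4=1}^n\big|E\,h_2(X_{t_1},X_{t_2})h_2(X_{t_3},X_{t_4})\big|.
\]
Dehling and Wendler \cite{dehl,deh2} bounded this sum for kernels of the following kind.

\begin{definition}
Let $\mathcal P$ consist of the laws of $(X_1,X_t)$, $t\ge1$, and the law of $(X,X')$. The kernel has uniform $r$-moments if $\sup_{Q\in\mathcal P}\int|h|^rdQ<\infty$. It is $P$-Lipschitz if there is an $L$ such that
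\[
E\big[|h(V,V'')-h(V',V'')|\mathbf 1_{\{|V-V'|\le x\}}\big]\le Lx
\]
whenever $x>0$ and the laws of $(V,V'')$ and $(V',V'')$ belong to $\mathcal P$.
\end{definition}

\subsection{Block Bootstrap}

We use the nonoverlapping blocks of Carlstein \cite{carl}. For a block length $p$ let $k=\lfloor n/p\rfloor$ and $B_{p,i}=\{(i-1)p+1,\dots,ip\}$. Draw $\iota_1,\dots,\iota_k$ independently and uniformly from $\{1,\dots,k\}$, and join the observations in $B_{p,\iota_1},\dots,B_{p,\iota_k}$ to a sample $X_1^*,\dots,X_{kp}^*$. A star on $P$, $E$ or $\Var$ indicates conditioning on the data.

Strong consistency of block bootstraps under mixing goes back to Shao and Yu \cite{shao} and Peligrad \cite{peli}. Sharipov and Wendler \cite[Theorem 2.2]{sw} proved it for the mean under (B) with $\beta(m)$ in place of $\alpha(m)$, and they treated $U$-statistics as well. Dehling, Sharipov and Wendler \cite{dsw} reduced the moment order for the mean to $2+\delta$ and allowed values in a Hilbert space. In both papers the block length has to be constant between successive powers of two, and no rate is given. For consistency in probability under weak assumptions see Calhoun \cite{calh} and Tewes, Politis and Nordman \cite{tewe}. For strong consistency of the variance estimator in Markov chain simulation see Flegal and Jones \cite{fleg}.

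The accuracy of these methods is usually measured by a mean squared error, which leads to block lengths of order $n^{1/3}$ for the variance (Hall, Horowitz and Jing \cite{hall}, Lahiri \cite{lahi}). For Efron's bootstrap of independent data, Singh \cite{sing} also determined the exact almost sure size of the error. We know of no counterpart of his result for the nonoverlapping block bootstrap, even for independent data.

Our first goal is to give such a counterpart under (B) (Theorems \ref{t1} and \ref{t2}). It shows that the restriction to piecewise constant block lengths, although unnecessary for consistency, changes the order of the error. Our second goal is to treat $U$-statistics (Theorems \ref{t3} and \ref{t4}).

\section{Main Results}

All block length sequences will satisfy
\begin{equation}\label{P}
p(n)\to\infty\quad\text{and}\quad p(n)\le n^{1-\epsilon}\ \text{ for some $\epsilon>0$ and all large $n$}.
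\end{equation}
We call $I_l=\{2^l+1,\dots,2^{l+1}\}$ the $l$th octave. The number of essentially different block lengths used in an octave is measured by
\[
\nu_n=\#\big\{\lfloor2^l/p(m)\rfloor:m\in I_l\big\},\qquad n\in I_l .
\]
For $x,y\ge0$ let
\[
\Lambda(x,y)=\begin{cases}\sqrt{2(x+y)},&y\le x/2,\\[2pt] \sqrt{4x/3}+\sqrt{2y/3},&y\ge x/2,\end{cases}
\]
and put
\[
r_n=\frac{|b|}{p(n)}+\sqrt{\frac{2p(n)}n}\;\Lambda(\log\log n,\log\nu_n).
\]
To ensure that $r_n$ dominates the terms of higher order, we assume that
\begin{equation}\label{N}
b\ne0\qquad\text{or}\qquad\liminf_{n\to\infty}p(n)n^{-1/3}>0 .
\end{equation}
For a statistic $T_n$ with bootstrap version $T_{n,p}^*$ we write
\[
\Delta_{n,p}=\sup_{x\in\R}|P^*(T_{n,p}^*\le x)-P(T_n\le x)|,\qquad
\Delta'_{n,p}=|\Var^*T_{n,p}^*-\Var T_n| .
\]
The standard normal distribution function is $\Phi$. The value of a constant $C$ may change at each occurrence.

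\subsection{Bootstrap for the sample mean}

Here $Y_t=X_t-EX_1$, $T_n=n^{-1/2}\sum_{t\le n}Y_t$ and $T_{n,p}^*=(kp)^{-1/2}\sum_{t\le kp}(X_t^*-X_t)$.

\begin{theorem}\label{t1}
Let $(Y_t)$ satisfy (B). Let $p(n)$ be a deterministic sequence with \eqref{P}, \eqref{N} and $\max_{I_l}p\le C_0\min_{I_l}p$ for some $C_0$ and all $l$. Then almost surely
\[
\limsup_{n\to\infty}\frac{\Delta_{n,p(n)}}{r_n}=\frac1{\sqrt{8\pi e}},\qquad
\limsup_{n\to\infty}\frac{\Delta'_{n,p(n)}}{r_n}=\sigma^2 .
\]
\end{theorem}

\begin{remark}
The block lengths of \cite{sw,dsw} are those with $C_0=1$. For them $\nu_n=1$ and $r_n=|b|/p+2\sqrt{p\log\log n/n}$. If $\lfloor cn^a\rfloor$ is recomputed at $\lceil l^y\rceil$ equidistant points of $I_l$, then $\Lambda(\log\log n,\log\nu_n)\sim\Lambda(1,y)\sqrt{\log\log n}$, so both branches of $\Lambda$ occur.
\end{remark}

\begin{theorem}\label{t2}
Let $(Y_t)$ satisfy (B).
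\begin{enumerate}
\item If $p(n)=\lfloor cn^a\rfloor$ with $c>0$ and $1/3\le a<1$, then
\[
\limsup_{n\to\infty}\sqrt{\frac{n^{1-a}}{\log n}}\;\Delta_{n,p(n)}=\sqrt{\frac{c\min(a,1-a)}{6\pi e}}\qquad\text{a.s.}
\]
\item With probability one, all sequences $p=p(n)$ with \eqref{P} and \eqref{N} satisfy
\[
\limsup_{n\to\infty}\Delta_{n,p}\Big/\Big(\frac{|b|}p+\sqrt{\frac{4p}{3n}\log\min(p,n/p)}\Big)\le\frac1{\sqrt{8\pi e}} .
\]
In particular, $p(n)$ may depend on the data in any way. Equality holds for the sequences of part 1.
\item If $b\ne0$, every deterministic sequence with \eqref{P} satisfies
\[
\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{1/3}\Delta_{n,p(n)}\ge\frac{3|b|^{1/3}}{\sqrt{8\pi e}}\qquad\text{a.s.}
\]
Equality holds if $\lceil(b^2n/\log\log n)^{1/3}\rceil$ is recomputed at $\lceil\log l\rceil$ equidistant points of $I_l$ and kept fixed in between.
\end{enumerate}
\end{theorem}

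\begin{remark}
So $\lfloor cn^{1/3}\rfloor$ gives the rate $n^{-1/3}\sqrt{\log n}$, which is not optimal. The reason lies in Lemma \ref{geom}. As soon as two partitions with similar block lengths are out of phase, the correlation of their variance estimators drops to about $2/3$. This is the familiar variance ratio of overlapping to nonoverlapping blocks (K\"unsch \cite{kuen}). Each such change of $p$ renews the remaining third of the variance. The resulting structure is that of Derrida's generalized random energy model \cite{derr} with two levels. For delayed sums of independent variables, laws of the single logarithm and intermediate laws are due to Lai \cite{lai} and to Gut, Jonsson and Stadtm\"uller \cite{gut}. We do not determine the exact rate when \eqref{N} fails, and we do not consider studentized statistics.
\end{remark}

\subsection{Bootstrap for $U$-Statistics}

Now let $Y_t=2h_1(X_t)$, and let $\sigma^2$ and $b$ refer to this sequence. With $U_n^*(h)$ denoting the $U$-statistic of $X_1^*,\dots,X_{kp}^*$, put
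\[
T_n=\sqrt n\,(U_n(h)-\theta),\qquad T_{n,p}^*=\sqrt{kp}\,\big(U_n^*(h)-E^*U_n^*(h)\big).
\]

\begin{theorem}\label{t3}
Let $(Y_t)$ satisfy (A) and let $D_n=O(n^{3-\rho})$ for some $\rho>0$. Then, with probability one, $\Delta_{n,p(n)}\to0$ and $\Delta'_{n,p(n)}\to0$ for all sequences with \eqref{P}.
\end{theorem}

\begin{theorem}\label{t4}
Let $(Y_t)$ satisfy (B) and let $D_n=O(n^2)$. Then all statements of Theorems \ref{t1} and \ref{t2} hold for the $U$-statistic.
\end{theorem}

\begin{corollary}\label{cor}
Let $h$ be $P$-Lipschitz with uniform $(2+\delta)$-moments.
\begin{enumerate}
\item Theorem \ref{t3} applies if $X_t=Z_t$, $E|X_1|^\vartheta<\infty$ for some $\vartheta>0$, and $\alpha(m)=O(m^{-\alpha})$ with $\alpha>(3\vartheta\delta+\delta+5\vartheta+2)/(2\vartheta\delta)$.
\item Theorem \ref{t3} applies if $(X_t)$ is near epoch dependent with $a_m=O(m^{-a})$ and $\beta(m)=O(m^{-\beta})$, where $a>(4+3\delta)/\delta$ and $\beta>(2+\delta)/\delta$.
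\item Theorem \ref{t4} applies if, in part 2, $E|h_1(X_1)|^{4+\delta}<\infty$, $a>(21+6\delta)/\delta$ and $\beta>(12+3\delta)/\delta$.
\end{enumerate}
\end{corollary}

\begin{remark}
The conditions on the process and the kernel in parts 1 and 2 are those of the weak consistency result \cite[Theorem 2.4]{sw}. Hence the strong consistency result \cite[Theorem 2.5]{sw} holds without its $(4+\delta)$th moment, without its faster rates of decay and without piecewise constant block lengths. For the exact rate, part 3 requires a larger exponent $a$ than that theorem does.
\end{remark}

\section{Preliminary results}

\subsection{Moment Inequalities and Normal Approximation for Partial Sums}

Write $S(I)=\sum_{t\in I}Y_t$, $S_n=S(\{1,\dots,n\})$ and $S_{p,i}=S(B_{p,i})$. Let $r=2+\delta$ under (A) and $r=4+\delta$ under (B). For vectors, $|\cdot|$ is the maximum norm and $\|\xi\|_v=(E|\xi|^v)^{1/v}$. We put $\bar v=\min(v,2)$, and we often use that $\|V-E(V|\G)\|_v\le2\|V-V'\|_v$ if $V'$ is $\G$-measurable.

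Interpolation between $L^1$ and $L^r$ gives
\begin{equation}\label{int}
\|Y_0-Y_0^{(m)}\|_v\le Ca_m^{(r/v-1)/(r-1)},\qquad1\le v<r .
\end{equation}
If $V$ is $\F_{-\infty}^t$-measurable and $V'$ is $\F_{t+m}^\infty$-measurable, Davydov's inequality (see \cite{douk}) and its dual form state that
\begin{equation}\label{dav}
\begin{split}
|EVV'-EV\,EV'|&\le C\alpha(m)^{1-1/v-1/w}\|V\|_v\|V'\|_w,\\
\|E(V'|\F_{-\infty}^t)-EV'\|_v&\le C\alpha(m)^{1/v-1/w}\|V'\|_w ,
\end{split}
\end{equation}
whenever $1\le v,w\le\infty$ and the exponent of $\alpha(m)$ is positive.

\begin{lemma}\label{mixg}
Under (A) there are $s\in(1,3/2]$ and $\lambda>1$ such that $2s<r$ and, for $m\ge1$, $t\le t'$ and $V=Y_tY_{t'}-EY_tY_{t'}$,
\begin{align}
\|E(Y_t|\F_{-\infty}^{t-m})\|_{2s}+\|Y_t-Y_t^{(m)}\|_{2s}&\le Cm^{-\lambda/2},\label{m1}\\
\|E(V|\F_{-\infty}^{t-m})\|_s+\|V-E(V|\F_{t-m}^{t'+m})\|_s&\le Cm^{-\lambda}.\label{m2}
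\end{align}
Under (B) the same holds with some $s\in(2,3]$ and $\lambda=4/3$.
\end{lemma}

\begin{proof}
Put $u_m(s)=a_m^{(r/s-2)/(r-1)}+\alpha(m)^{1/s-2/r}$. Under (A) we have $u_m(1)=O(m^{-1-\rho})$, and under (B) we have $u_m(2)\le2\sqrt{\theta_m}=O(m^{-3/2})$. The exponents are continuous in $s$, so $u_m(s)=O(m^{-\lambda})$ for some $s,\lambda$ as stated. By \eqref{int}, $\|Y_t-Y_t^{(m)}\|_{2s}\le Cu_m(s)^{1/2}$. H\"older's inequality and \eqref{int} with $1/v=1/s-1/r$ give $\|Y_tY_{t'}-Y_t^{(m)}Y_{t'}^{(m)}\|_s\le Cu_m(s)$. This bounds the second terms. For the first terms, pass to the approximations of order $\lfloor m/2\rfloor$ and apply \eqref{dav} with $w=r$ and $w=r/2$, respectively.
\end{proof}

From now on $s$ and $\lambda$ are as in this lemma. The next result is a vector version of McLeish's maximal inequality \cite{mcle}.

\begin{lemma}\label{vec}
Let $v>1$, $\mu>1/2$, and let $(\G_j)_{j\in\Z}$ be a filtration. Let $\xi_1,\dots,\xi_n$ be random vectors in $\R^d$ with $\|\xi_j\|_v\le K$ and
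\[
\|E(\xi_j|\G_{j-m})\|_v+\|\xi_j-E(\xi_j|\G_{j+m})\|_v\le Km^{-\mu},\qquad m\ge1 .
\]
Then $\|\max_{j\le n}|\xi_1+\dots+\xi_j|\|_v\le C(v,\mu)Kn^{1/\bar v}\sqrt{\log2d}$.
\end{lemma}

\begin{proof}
For martingale differences $d_j$ in $\ell^w$, $w\ge2$, Pinelis \cite[Proposition 2.1, Theorem 2.6]{pine} bounds the $L^v$-norm of the maximal partial sum by $C(v)\sqrt{w-1}\,\|(\sum_j|d_j|_{\ell^w}^2)^{1/2}\|_v$. Taking $w=2+\log d$ proves the claim for martingale differences.

In general, put $\xi_{j,-1}=0$ and $\xi_{j,i}=E(\xi_j|\G_{j+2^i})-E(\xi_j|\G_{j-2^i})$ for $i\ge0$. Then $\xi_j=\sum_{i\ge0}(\xi_{j,i}-\xi_{j,i-1})$ in $L^v$. The $i$th terms have norm at most $CK2^{-i\mu}$, and they are martingale differences when $j$ runs through a residue class modulo $2^{i+1}$. The class sizes $n_c$ satisfy $\sum_cn_c^{1/\bar v}\le2^{(i+1)/2}n^{1/\bar v}$. Since $\mu>1/2$, we can sum over $i$.
\end{proof}

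For an integer $q\ge1$ and an interval $J$, let $\Gamma(q,J)$ be the maximum of $|\sum_i(S_{p,i}^2-ES_p^2)|$ over all $p\in[q,2q)$ and all runs of consecutive blocks $B_{p,i}\subset J$. Let $M_j$ be the maximum of $q^{-1/2}|S(I)|$ over the intervals $I\subset((j-3)q,jq]$.

\begin{lemma}\label{block}
Under (A) or (B) we have $\|\max_{j\le n}|S_j|\|_{2s}\le C\sqrt n$, $\|M_j\|_{2s}\le C$ and
\[
\|\Gamma(q,J)\|_s\le Cq\,(|J|/q)^{1/\bar s}\sqrt{\log2q}\qquad\text{if }|J|\ge q .
\]
\end{lemma}

\begin{proof}
The first two bounds follow from \eqref{m1} and Lemma \ref{vec} with $d=1$. For each $p\in[q,2q)$, at most one block $B_{p,i}$ ends in $((j-1)q,jq]$, and this block lies in $((j-3)q,jq]$. Let the $p$th coordinate of $\xi_j\in\R^q$ be $S_{p,i}^2-ES_p^2$ if there is such a block, and zero otherwise. Then $\|\xi_j\|_s\le Cq$. Every coordinate is a sum over a subset of the same $9q^2$ centered products $Y_tY_{t'}-EY_tY_{t'}$. Hence, with $\G_j=\F_{-\infty}^{jq}$ and $m\ge4$, \eqref{m2} gives
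\[
\|E(\xi_j|\G_{j-m})\|_s+\|\xi_j-E(\xi_j|\G_{j+m})\|_s\le Cq^2(mq)^{-\lambda}\le Cqm^{-\lambda}.
\]
For $m\le3$ the final bound is trivial. A sum over a run is a coordinate of the difference of two partial sums of the $\xi_j$, and at most $|J|/q+2$ values of $j$ are involved. Now apply Lemma \ref{vec}.
\end{proof}

\begin{lemma}\label{as}
Let $\epsilon>0$. Under (A) or (B), almost surely and uniformly in $p\le n^{1-\epsilon}$,
\begin{gather*}
S_{kp}^2=O(n\log^3n),\qquad\sum_{i\le k}(S_{p,i}^2-ES_p^2)=O(pk^{1/\bar s}\log^3n),\\
\sum_{i\le k}|S_{p,i}|^{2s}=O(kp^s\log^3n).
\end{gather*}
Under (B) we also have $\sum_{i\le k}|S_{p,i}|^3=O(kp^{3/2})$ in the same sense.
\end{lemma}

\begin{proof}
Let $n\in I_l$ and $p\in[q,2q)$, where $q$ is one of at most $l+2$ powers of two. Put $K=2^{l+1}/q$, so that $K/8\le k\le K$ and $\sum_{i\le k}|S_{p,i}|^v\le q^{v/2}\sum_{j\le K}M_j^v$. By Lemma \ref{block}, the variables
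\[
2^{-l}\max_{j\le2^{l+1}}S_j^2,\qquad\frac{\Gamma(q,(0,2^{l+1}])}{qK^{1/\bar s}},\qquad\frac1K\sum_{j\le K}M_j^{2s}
\]
have expectations at most $C\sqrt l$. They exceed $l^3$ with probability at most $Cl^{-5/2}$, and the Borel--Cantelli lemma gives the first three claims.

Assume (B), so that $a_m+\alpha(m)=O(m^{-3})$. Replacing every $Y_t$ by $Y_t^{(mq)}$ changes $M_j$ by at most $3\sqrt q\,a_{mq}\le Cm^{-3}$ in $L^1$. For $R\ge1$, the variables $\min(M_j,R)^3$ therefore have covariances at most $CR^6m^{-3}$ at lags of at least $3m+3$, by \eqref{dav}. Moreover $EM_j^3\mathbf 1_{\{M_j>R\}}\le C/R$. With $R=K^{1/8}$ we obtain
\[
E\Big|\frac1K\sum_{j\le K}(M_j^3-EM_j^3)\Big|\le C(R^3K^{-1/2}+R^{-1})\le C2^{-\epsilon l/8}.
\]
This is summable over $l$ and $q$, and $EM_j^3\le C$.
\end{proof}

We need the centered moments of Statulevi\v cius (see \cite{saul}). For complex variables $V_1,V_2,\dots$ put $\Pi_0=1$ and
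\[
c(V_1,\dots,V_j)=E(\Pi_{j-1}V_j),\qquad\Pi_j=\Pi_{j-1}V_j-c(V_1,\dots,V_j).
\]
Under (B) let $r'=r/(r-3)$. By \eqref{int}, $\|Y_t-Y_t^{(m)}\|_{r'}\le C\theta_m$.

\begin{lemma}\label{cum}
Assume (B). Let $1\le i_0<j\le4$ and $\|V_i\|_r\le1$ for $i\le j$. Suppose that
\[
\|V_i-E(V_i|\F_{t+g}^\infty)\|_{r'}\le\eta\quad(i\le i_0),\qquad\|V_i-E(V_i|\F_{-\infty}^t)\|_{r'}\le\eta\quad(i>i_0).
\]
Then $c(V_1,\dots,V_j)$ and the joint cumulant of $V_1,\dots,V_j$ are at most $C(\eta+\theta_g)$ in modulus.
\end{lemma}

\begin{proof}
Both are polynomials in the moments $E\prod_{i\in A}V_i$, which are bounded by one. Both vanish if the groups $i\le i_0$ and $i>i_0$ are independent; for $c$, note that in this case $\Pi_i=\Pi_{i_0}V_{i_0+1}\cdots V_i$ for $i>i_0$ and $E\Pi_{i_0}=0$. So it is enough that each moment factorizes over the two groups up to $C(\eta+\theta_g)$. Passing to the conditional expectations costs $C\eta$, because $3/r+1/r'=1$. After that, \eqref{dav} gives the bound $C\alpha(g)^{1-4/r}\le C\theta_g$.
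\end{proof}

\begin{lemma}\label{cov}
Under (B), $\sum_jj^2|\gamma_j|<\infty$. If $\mathcal I$ and $\mathcal J$ are finite families, each consisting of disjoint intervals, then
\[
\sum_{I\in\mathcal I}\sum_{J\in\mathcal J}\big|\Cov(S(I)^2,S(J)^2)-2\sigma^4|I\cap J|^2\big|\le C\sum_{I\in\mathcal I}|I| .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{cum}, a cumulant of two to four of the $Y_t$ is $O(\theta_{\lfloor y/3\rfloor})$, where $y$ is the largest gap between neighbouring indices. This gives the first claim and $\sum_{t_1,t_2,t_3}|\operatorname{cum}(Y_0,Y_{t_1},Y_{t_2},Y_{t_3})|<\infty$. In
\[
\Cov(S(I)^2,S(J)^2)=2\Cov(S(I),S(J))^2+\operatorname{cum}(S(I),S(I),S(J),S(J)),
\]
the cumulants thus contribute at most $C|I|$ after summation over $J$. Write $\Cov(S(I),S(J))=\sigma^2|I\cap J|+\eta_{IJ}$. Then $\sum_J|\eta_{IJ}|\le2\sum_{t\in I,t'\notin I}|\gamma_{t-t'}|\le C$, and the claim follows on expanding the square.
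\end{proof}

The second part of the next lemma is proved by a telescoping argument in the spirit of Tikhomirov \cite{tikh}. For related bounds under similar conditions see Dedecker, Merlev\`ede and Rio \cite{dede}.

\begin{lemma}\label{be}
Under (A), $ES_n^2/n\to\sigma^2$ and $\sup_x|P(S_n\le x\sqrt n)-\Phi(x/\sigma)|\to0$. Under (B), the supremum is $O(n^{-1/3})$.
\end{lemma}

\begin{proof}
Ibragimov \cite{ibra} proved the first claim when $E|Y_0|^{2+\delta}$, $\sum_m\alpha(m)^{\delta/(2+\delta)}$ and $\sum_m\|Y_0-Y_0^{(m)}\|_{(2+\delta)/(1+\delta)}$ are finite. This follows from (A) and \eqref{int}.

Assume (B) and let $0<|u|\le1$. Put $w_t=e^{\mathrm iuY_t}-1$, $\chi_m=e^{\mathrm iuS_m}$ with $\chi_m=1$ for $m\le0$, and $f_m=E\chi_m$. For centered $\Pi$ we have $E\Pi\chi_{m-1}=\sum_{0<j<m}E\Pi w_j\chi_{j-1}$. Starting from $f_n-f_{n-1}=Ew_n\chi_{n-1}$, and alternately centering and using this identity, we get
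\begin{equation}\label{rec}
\begin{split}
f_n-f_{n-1}={}&c(w_n)f_{n-1}+\sum_{0<j<n}c(w_n,w_j)f_{j-1}+\sum_{0<l<j<n}c(w_n,w_j,w_l)f_{l-1}\\
&+\sum_{0<l<j<n}c(w_n,w_j,w_l,\chi_{l-1}).
\end{split}
\end{equation}
We have $\|w_t\|_r\le C|u|$ and $\|w_t-E(w_t|\F_{t-g}^{t+g})\|_{r'}\le C|u|\theta_g$. With $y=\max(n-j,j-l)$, Lemma \ref{cum} yields
\begin{equation}\label{cb}
|c(w_n,w_j)|\le Cu^2\theta_{\lfloor(n-j)/3\rfloor},\qquad|c(w_n,w_j,w_l)|\le C|u|^3\theta_{\lfloor y/3\rfloor}.
\end{equation}

Consider a term of the last sum in \eqref{rec}. It is linear in its last argument and vanishes if that argument is constant. Write $\chi_{l-1}-1=\sum_{i\ge0}V_i$ with $V_0=\chi_{l-1}-\chi_{l-y}$ and $V_i=\chi_{l-2^{i-1}y}-\chi_{l-2^iy}$. Put $x=2^iy$, $g=\lfloor x/6\rfloor$ and $\Theta_g=\sum_{m\ge g}\theta_m$. Then $\|V_i\|_r\le C|u|x$. Approximating each $Y_{t'}$, $t'\le m$, by $Y_{t'}^{(g+m-t')}$ shows that
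\[
\|\chi_m-E(\chi_m|\F_{-\infty}^t)\|_{r'}\le C|u|\Theta_g\qquad(t\ge m+g).
\]
There is a gap of length at least $3g$: between two neighbours among $n,j,l$ if $i=0$, and between $l$ and $l-x/2$ if $i\ge1$. Lemma \ref{cum}, applied at this gap, gives
\[
|c(w_n,w_j,w_l,V_i)|\le Cu^4\varphi(x),\qquad\varphi(x)=x\theta_{\lfloor x/6\rfloor}+\Theta_{\lfloor x/6\rfloor}.
\]
At most $2y$ pairs $(j,l)$ belong to a given $y$, and $\sum_yy\sum_i\varphi(2^iy)\le2\sum_xx\varphi(x)<\infty$ by (B). So the last sum in \eqref{rec} is $O(u^4)$, uniformly in $n$.

Since $c(w_n)=-\gamma_0u^2/2+O(|u|^3)$, it follows that $|f_n-f_{n-1}|\le Cu^2$. By \eqref{cb}, we may therefore replace $f_{j-1}$ and $f_{l-1}$ in \eqref{rec} by $f_{n-1}$ at a cost of $O(u^4)$. Next we extend the sums to all integers $l<j<n$. This costs $O(u^2\eta_n)$, where $\eta_n=\sum_{y\ge n/2}y\theta_{\lfloor y/3\rfloor}$ is summable. Thus
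\[
f_n=(1+\psi)f_{n-1}+O(u^4+u^2\eta_n),\qquad\psi=c(w_0)+\sum_{j<0}c(w_0,w_j)+\sum_{l<j<0}c(w_0,w_j,w_l).
\]
For $|j|\le|u|^{-1/3}$ we use $c(w_0,w_j)=-\gamma_ju^2+O(|u|^3)$, and for the other terms we use \eqref{cb}. This gives $\psi=-\sigma^2u^2/2+O(|u|^{8/3})$. In particular $|1+\psi|\le e^{-\sigma^2u^2/4}$ for $|u|\le u_0$, say, and iteration yields
\[
|f_n-e^{-n\sigma^2u^2/2}|\le Cn|u|^{8/3}e^{-n\sigma^2u^2/4}+Cu^2 .
\]
Esseen's smoothing inequality on $|u|\le U=u_0n^{-1/6}$ bounds the supremum by $C(n^{-1/3}+U^2+(U\sqrt n)^{-1})=O(n^{-1/3})$.
\end{proof}

\subsection{Moment Inequalities for $U$-Statistics}

\begin{lemma}[Dehling and Wendler \cite{dehl,deh2}, see also \cite{sw}]\label{dw}
Let $h$ be $P$-Lipschitz with uniform $(2+\delta)$-moments and let $0<\rho\le1$. Then $D_n=O(n^{3-\rho})$ in each of the following cases.
\begin{enumerate}
\item $X_t=Z_t$, $E|X_1|^\vartheta<\infty$ and $\sum_{m\le n}m\,\alpha(m)^{2\vartheta\delta/(3\vartheta\delta+\delta+5\vartheta+2)}=O(n^{1-\rho})$.
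\item $(X_t)$ has approximation constants $a_m$ and
\[
\sum_{m\le n}m\Big(\beta(m)^{\delta/(2+\delta)}+\Big(\sum_{i\ge m}a_i\Big)^{\delta/(4+2\delta)}\Big)=O(n^{1-\rho}).
\]
\end{enumerate}
\end{lemma}

The following lemma is a variant of \cite[Proposition 2.11]{boro}.

\begin{lemma}\label{h1}
Let $h$ be $P$-Lipschitz, $E|h_1(X_1)|^r<\infty$, and let $(X_t)$ have approximation constants $a_m$. Then $(h_1(X_t))$ has approximation constants $Ca_m^{(r-1)/(2r-1)}$.
\end{lemma}

\begin{proof}
Let $X_0'$ be a conditionally independent copy of $X_0$ given $\F_{-m}^m$, so that $E|X_0-X_0'|\le2a_m$. The approximation error of $h_1(X_0)$ is at most
\[
E|h_1(X_0)-h_1(X_0')|\le Lx+2\|h_1(X_0)\|_r(2a_m/x)^{1-1/r}
\]
for each $x>0$, by the inequalities of H\"older and Markov. Minimize over $x$.
\end{proof}

The bootstrapped degenerate part is $R_{n,p}^*=\sqrt{kp}\,(U_n^*(h_2)-E^*U_n^*(h_2))$. A dyadic decomposition of Rademacher--Menshov type controls it for all block lengths at once.

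\begin{lemma}\label{deg}
If $D_n=O(n^{3-\rho})$, then $\max_{p\le n}E^*R_{n,p}^{*2}=O(n^{-\rho}\log^6n)$ almost surely.
\end{lemma}

\begin{proof}
Put $H(I,J)=\sum_{t\in I,t'\in J}h_2(X_t,X_{t'})$, $H_0(I)=\sum_{t\in I}h_2(X_t,X_t)$ and $B_i=B_{p,i}$. Then
\[
Q^*:=kp(kp-1)U_n^*(h_2)=\sum_{j\ne j'}H(B_{\iota_j},B_{\iota_{j'}})+\sum_j\big(H(B_{\iota_j},B_{\iota_j})-H_0(B_{\iota_j})\big).
\]
The variance formula for $U$-statistics of the independent variables $\iota_j$ gives
\[
\Var^*Q^*\le C\Big(\sum_iH(B_i,\{1,\dots,kp\})^2+\sum_{i,i'}H(B_i,B_{i'})^2+\sum_iH_0(B_i)^2\Big).
\]
Let $2^{l-1}<n\le2^l$ and $\Xi_l=\sum_{I,J}H(I,J)^2+\sum_IH_0(I)^2$, where $I,J$ run through the dyadic subintervals of $\{1,\dots,2^l\}$. Every interval is a disjoint union of at most $2l$ dyadic ones, and each of the three sums above runs over disjoint rectangles or intervals. By the Cauchy--Schwarz inequality, $\Var^*Q^*\le Cl^2\Xi_l$ for all $p$. Dyadic rectangles of a given shape are disjoint, so $E\Xi_l\le2(l+1)^2D_{2^l}$. By the Borel--Cantelli lemma, almost surely $\Xi_l\le l^4D_{2^l}$ for large $l$. Finally $kp\ge n/2$.
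\end{proof}

\subsection{General Propositions for Sums of Squared Blocks}

In this subsection we assume (B) and fix $\epsilon_0\in(0,1/8]$ and $C_0\ge2$. Let $\mathcal N$ be a Gaussian white noise on $\R^2$, independent of $(Z_t)$. For $\tau=(n,p)$ put
\[
W_\tau=\frac{\sum_{i\le k}(S_{p,i}^2-ES_p^2)}{\sigma^2p\sqrt{2k}},\qquad A_\tau=\bigcup_{i\le k}((i-1)p,ip]^2,\qquad G_\tau=\frac{\mathcal N(A_\tau)}{p\sqrt k}.
\]
Each $G_\tau$ is standard normal. We compare the two fields by Lindeberg's method, with the smooth maximum used by Chernozhukov, Chetverikov and Kato \cite{cher}.

\begin{proposition}\label{comp}
There are $\kappa\in(0,\epsilon_0)$ and $C$ with the following property. For all large $N$, every set $\T$ of pairs $(n,p)$ with $N\le n\le N^{1+\kappa}$ and $N^{\epsilon_0}\le p\le N^{1-\epsilon_0}$, and all real $z_\tau$,
\begin{align*}
P\big(\max_\T(W_\tau-z_\tau)>0\big)&\le P\big(\max_\T(G_\tau-z_\tau)>-1\big)+CN^{-\kappa},\\
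P\big(\max_\T(W_\tau-z_\tau)>0\big)&\ge P\big(\max_\T(G_\tau-z_\tau)>1\big)-CN^{-\kappa}.
\end{align*}
The same holds with $-W$ in place of $W$.
\end{proposition}

\begin{proof}
Put $\eta=\epsilon_0/20$, $\kappa=\eta(s-2)/8$ and $L=\log N$. Both fields depend only on $(k,p)$, and $kp\le N^{1+\kappa}$. After merging equal coordinates we may assume that $d=|\T|\le N^{5/4}$.

With $\varrho=2\log2d$, the function $\varrho^{-1}\log\sum_\tau e^{\varrho(x_\tau-z_\tau)}$ exceeds $\max_\tau(x_\tau-z_\tau)$ by an amount in $[0,1/2]$. Let $F$ be its composition with a fixed smooth function that increases from $0$ to $1$ on $[-1/2,0]$ (for the first inequality) or on $[1/2,1]$ (for the second). The absolute values of all partial derivatives of $F$ of orders one to three have a sum at most $CL^2$. It suffices to prove $|EF(W)-EF(G)|\le CN^{-\kappa}$ for functions with this property. As $G$ is symmetric, this also covers $-W$.

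\emph{Step 1: segments.} Let $\ell=\lceil N^{1-\eta}\rceil$, $g=\lceil N^{1-\epsilon_0/2}\rceil$ and $m=\lceil N^{1+\kappa}/\ell\rceil\le2N^{\eta+\kappa}$. For $1\le j\le m$, let $\xi_j$ and $\zeta_j$ be the contributions to the vectors $W$ and $G$ of the blocks contained in $J_j=((j-1)\ell+2g,j\ell-2g]$. The $\zeta_j$ are independent. The other blocks form runs inside the $m+1$ intervals $(j\ell-3g,j\ell+3g]$. Note that $p\sqrt k\ge\sqrt{pN/2}$. Lemma \ref{block}, summed over the powers of two $q\le N^{1-\epsilon_0}$, and the usual bound for Gaussian maxima give
\begin{equation}\label{c1}
\|\xi_j\|_s+\|\zeta_j\|_s\le CL^2N^{-\eta/2},\qquad\Big\|W-\sum_j\xi_j\Big\|_1+\Big\|G-\sum_j\zeta_j\Big\|_1\le CmL^2N^{-\epsilon_0/4}.
\end{equation}
Put $\xi_j'=E(\xi_j|\F_{(j-1)\ell+g}^{j\ell-g})$. The coordinates with $p\in[q,2q)$ involve only products $Y_tY_{t'}$ with $t,t'\in J_j$ and $|t-t'|<2q$. By \eqref{m2},
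\begin{equation}\label{c2}
\|\xi_j-\xi_j'\|_s\le C\sum_q\frac{\ell q}{\sqrt{qN}}\,g^{-4/3}\le Cg^{-1/3}\le CN^{-1/4}.
\end{equation}
By Lemma \ref{cov}, the covariance matrices of $\xi_j$ and $\zeta_j$ differ entrywise by at most $C\ell/N^{1+\epsilon_0}$. By \eqref{c1} and \eqref{c2}, those of $\xi_j'$ and $\zeta_j$ then differ by at most $CN^{-\epsilon_0}$.

\emph{Step 2: replacement.} With $H_j=\sum_{i<j}\xi_i'+\sum_{i>j}\zeta_i$,
\[
EF\Big(\sum_j\xi_j'\Big)-EF\Big(\sum_j\zeta_j\Big)=\sum_j\big(EF(H_j+\xi_j')-EF(H_j+\zeta_j)\big).
\]
Expand to second order at $H_j$. Since $\min(x^2,|x|^3)\le|x|^s$, the remainders contribute at most $CL^2E(|\xi_j'|^s+|\zeta_j|^s)$. Both vectors are centered and $\zeta_j$ is independent of $H_j$, so the other terms add up to
\[
\sum_\tau\Cov(\partial_\tau F(H_j),\xi_{j\tau}')+\frac12\sum_{\tau,\tau'}\Cov(\partial_\tau\partial_{\tau'}F(H_j),\xi_{j\tau}'\xi_{j\tau'}')+O(L^2N^{-\epsilon_0}).
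\]
Split the second argument of each covariance according to whether $|\xi_j'|>1$ or not. The first parts contribute at most $CL^2E|\xi_j'|^s$ in total. For the second parts, condition on $\mathcal N$ and use \eqref{dav}. They contribute at most $CL^2d^2\alpha(g)\le CL^2N^{-1/8}$, because $\alpha(g)\le Cg^{-3}$ and $g\ge N^{7/8}$. Together with \eqref{c1} and \eqref{c2}, this gives
\[
|EF(W)-EF(G)|\le CmL^8\big(N^{-\eta s/2}+N^{-\epsilon_0/4}\big)\le CL^8N^{-3\kappa}.\qedhere
\]
\end{proof}

An \emph{$N$-set} is a nonempty set $\T$ of integer pairs $(n,p)\in(N,2N]\times[q,C_0q]$, for some $q$, all of which satisfy $N^{2\epsilon_0}\le p\le N^{1-2\epsilon_0}$. We put
\[
\nu(\T)=\#\{\lfloor N/p\rfloor:(n,p)\in\T\},\qquad\omega(\tau,\tau')=|N/p-N/p'| .
\]
Given a small $\eta>0$ such that $1/\eta$ is an integer, we split $\T$ into at most $C\eta^{-2}$ \emph{cells}, on each of which $n$ varies by at most $\eta N$ and $p$ by at most $\eta q$.

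\begin{lemma}\label{geom}
Let $\T$ be an $N$-set with $N\ge N(\eta)$. The following holds with constants that depend only on $C_0$.
\begin{enumerate}
\item $E(G_\tau-G_{\tau'})^2\le C(|n-n'|/N+\omega(\tau,\tau')+q/N)$ for $\tau,\tau'\in\T$.
\item If $\tau,\tau'$ lie in one cell and $\omega(\tau,\tau')\ge1/\eta$, then $EG_\tau G_{\tau'}\le2/3+C\eta$.
\item For each cell there is a standard normal $\xi$, jointly Gaussian with $G$, such that $|E\xi G_\tau-\sqrt{2/3}|\le C\eta$ on the cell.
\end{enumerate}
Moreover, $EG_\tau G_{\tau'}\le\sqrt{2n/n'}$ for arbitrary pairs $\tau,\tau'$.
\end{lemma}

\begin{proof}
We have $EG_\tau G_{\tau'}=|A_\tau\cap A_{\tau'}|/(pp'\sqrt{kk'})$. The last claim follows from $|A_\tau\cap A_{\tau'}|\le kp\sqrt{pp'}$. For parts 1 and 2 let $p\le p'$.

1. For $i\le\min(k,k')$, the $i$th squares of $A_\tau$ and $A_{\tau'}$ meet in a square of side $(p-(i-1)(p'-p))_+\ge p(1-C\omega)$. Hence $|A_\tau\cap A_{\tau'}|\ge\min(k,k')p^2(1-C\omega)$. Now use $p'/p\le1+\omega$, $|k-k'|\le|n-n'|/q+2\omega+1$ and $k,k'\ge N/(2C_0q)$.

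2. Put $t=(p'-p)/p\le\eta$ and $\varphi(x)=\{x\}^2+(1-\{x\})^2$, where $\{x\}$ is the fractional part. The multiples of $p$ cut the interval $((i-1)p',(i-1)p'+p]$ into pieces of relative lengths $\{(i-1)t\}$ and $1-\{(i-1)t\}$. So the part of $A_\tau$ in the $i$th square of $A_{\tau'}$ has area at most $p^2\varphi((i-1)t)+p'^2-p^2$. The function $\varphi\le1$ has period $1$, mean $2/3$ and Lipschitz constant $2$. Since $k't\ge\omega/2$,
\[
\frac1{k'}\sum_{i\le k'}\varphi((i-1)t)\le\frac23+2t+\frac1{k't}\le\frac23+4\eta .
\]
Thus $|A_\tau\cap A_{\tau'}|\le k'p^2(2/3+7\eta)$, while $pp'\sqrt{kk'}\ge k'p^2(1-C\eta)$.

3. Fix $(n_0,p_0)$ in the cell and let $f(x,y)=(1-|x-y|/p_0)_+\mathbf 1_{\{0<x\le n_0\}}$. Then $\|f\|_2^2=2n_0p_0/3$. Put $\xi=\int f\,d\mathcal N/\|f\|_2$. The integral of $1-|x-y|/p$ over a square of $A_\tau$ is $2p^2/3$. On all but $C\eta k$ of these squares, this integrand differs from $f$ by at most $C\eta$. Hence $\int_{A_\tau}f=kp^2(2/3+O(\eta))$. The claim follows because $kp^2=n_0p_0(1+O(\eta))$.
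\end{proof}

An elementary maximization shows that
\begin{equation}\label{var}
\Lambda(x,y)=\max\big\{\sqrt{2/3}\,u+\sqrt{1/3}\,v:\ u^2\le2x,\ u^2+v^2\le2(x+y)\big\}.
\end{equation}
In particular, $\Lambda$ is nondecreasing in both arguments, homogeneous of degree $1/2$, and $\Lambda(x,y)^2\ge2(x+y)/3$.

\begin{proposition}\label{main}
\begin{enumerate}
\item Let $\epsilon_1>0$. For all large $N$ and $x$ and every $N$-set $\T$,
\[
P\big(\max_\T|W_\tau|>(1+\epsilon_1)\Lambda(x,\log\nu(\T))\big)\le C(\epsilon_1)(e^{-x}+N^{-\kappa}).
\]
\item Let $\T_l$ be a $2^l$-set for all large $l$, and put $\Lambda_l=\Lambda(\log l,\log\nu(\T_l))$. Then for either sign
\[
\limsup_{l\to\infty}\Lambda_l^{-1}\max_{\T_l}(\pm W_\tau)=1\qquad\text{a.s.}
\]
\end{enumerate}
\end{proposition}

\begin{proof}
In this proof, constants depend on $\eta$ only where indicated.

1. Put $y=\log\nu(\T)$. Split each cell into groups on which $\lfloor N/(\eta p)\rfloor$ is constant, and choose a representative of each group. There are at most $C_\eta e^y$ groups. For a representative $\tau$, Lemma \ref{geom} gives $G_\tau=\rho_\tau\xi+(1-\rho_\tau^2)^{1/2}\zeta_\tau$. Here $\xi$ depends only on the cell, $\zeta_\tau$ is standard normal and independent of $\xi$, and $|\rho_\tau-\sqrt{2/3}|\le C\eta$. We have $P(\xi^2+\zeta_\tau^2>2z)=e^{-z}$. Outside an event of probability $C_\eta e^{-x}$, therefore, $\xi^2\le2x$ for all cells and $\xi^2+\zeta_\tau^2\le2(x+y)$ for all representatives. By \eqref{var}, all representatives then satisfy $G_\tau\le(1+C\eta)\Lambda(x,y)$.

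Within a group, the differences $G_{\tau'}-G_\tau$ have variance at most $C\eta$ by part 1 of Lemma \ref{geom}. By the same bound, the increments of $G$ are dominated in $L^2$ by those of
\[
C\big(\mathcal B_1(n/N)+\mathcal B_2(N/p)+\sqrt{q/N}\,g_{n,p}\big),
\]
with independent Brownian motions $\mathcal B_1,\mathcal B_2$ and independent standard normal $g_{n,p}$. As $|\T|\le N^2$ and $q/N\le N^{-2\epsilon_0}$, the Sudakov--Fernique inequality gives $E\max_{\tau'}(G_{\tau'}-G_\tau)\le C$. By Gaussian concentration, this maximum exceeds $C+C\sqrt{\eta(x+y)}$ with probability at most $e^{-x-y}$. (For these two inequalities and for Slepian's inequality below, see \cite{adle}.) Summing over the groups, we find
\[
P\big(\max_\T G_\tau>C+(1+C\sqrt\eta)\Lambda(x,y)\big)\le C_\eta e^{-x}.
\]
Choose $\eta$ small and apply Proposition \ref{comp} to $W$ and $-W$.

2. The upper bound follows from part 1 with $x=(1+\epsilon_1)\log l$ and the Borel--Cantelli lemma.

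For the lower bound, take a cell of $\T_l$ with the largest number of values $\lfloor2^l/p\rfloor$ and thin these values out. This gives a nonempty subset $\T_l'$ of the cell with $|\T_l'|\ge c_\eta\nu(\T_l)$, $c_\eta>0$, in which $\omega\ge1/\eta$ for distinct pairs. Let $\mathcal L$ be the set of multiples of an integer $D$ in $[L,(1+\kappa)L-1]$. By Lemma \ref{geom}, there is an $\eta'=C\eta$ such that the correlations of $G$ within $\T_l'$ are at most $2/3+\eta'$. The correlations between different $l\in\mathcal L$ are at most $2^{1-D/2}\le\eta'$ if $D$ is large. So all correlations are bounded by those of
\[
\hat G_\tau=\sqrt{\eta'}\,\xi_0+\sqrt{2/3}\,\xi_l+\sqrt{1/3-\eta'}\,\zeta_\tau,\qquad\tau\in\T_l',\ l\in\mathcal L,
\]
where the variables on the right are independent and standard normal. By Slepian's inequality, $P(\exists\tau:G_\tau>z_\tau)\ge P(\exists\tau:\hat G_\tau>z_\tau)$ for all thresholds.

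Let $(u,v)$ attain the maximum in \eqref{var} for $x=\log l$ and $y=\log\nu(\T_l)$. Consider the independent events
\[
\mathcal E_l=\Big\{\xi_l>(1-\eta)u,\ \max_{\T_l'}\zeta_\tau>(1-\eta)v\Big\}.
\]
Since $1-\Phi((1-\eta)z)\ge c_\eta e^{-(1-\eta)z^2/2}$ for $z\ge0$, the two constraints in \eqref{var} give
\[
P(\mathcal E_l)\ge c_\eta e^{-(1-\eta)u^2/2}\min\big(1,e^{y-(1-\eta)v^2/2}\big)\ge c_\eta l^{-(1-\eta)}.
\]
The sum over $\mathcal L$ tends to infinity with $L$, so $P(\bigcup_{\mathcal L}\mathcal E_l)\to1$. On $\mathcal E_l$,
\[
\max_{\T_l'}\hat G_\tau\ge\sqrt{\eta'}\,\xi_0+(1-\eta)\sqrt{1-3\eta'}\,\Lambda_l ,
\]
and $\Lambda_l\to\infty$. Given $\epsilon_1$, choose $\eta$ small and apply Proposition \ref{comp} with $N=2^L$. This is allowed because $(1+\kappa)(1-2\epsilon_0)\le1-\epsilon_0$. We obtain
\[
P\big(\max_{\T_l}(\pm W_\tau)>(1-\epsilon_1)\Lambda_l\text{ for some }l\ge L\big)\to1\qquad(L\to\infty).
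\]
These events decrease in $L$, so their intersection has probability one.
\end{proof}

\section{Proofs of the theorems}

\subsection{Bootstrap for the sample mean}

Put $L_{n,p}^*=(kp)^{-1/2}\sum_{j\le k}(S_{p,\iota_j}-S_{kp}/k)$. For the sample mean, this is $T_{n,p}^*$. Its bootstrap variance is
\begin{equation}\label{sig}
\hat\sigma^2=\frac{ES_p^2}p+\frac1{kp}\sum_{i\le k}(S_{p,i}^2-ES_p^2)-\frac{S_{kp}^2}{k^2p}.
\end{equation}

\begin{lemma}\label{cs}
Let $R^*$ be a sum of functions of at most two of the $\iota_j$, with $E^*R^*=0$. If $\hat\sigma>0$ and $2<v\le3$, then
\[
\sup_x|P^*(L_{n,p}^*+R^*\le x)-\Phi(x/\hat\sigma)|\le\frac{C\sum_{i\le k}|S_{p,i}|^v}{\hat\sigma^v(kp)^{v/2}}+\frac{3(E^*R^{*2})^{1/2}}{\hat\sigma}.
\]
\end{lemma}

\begin{proof}
Let $g_j=g_j(\iota_j)$ be centered with $\sum_jE^*g_j^2=1$, let $R$ be a function of all the $\iota_j$, and let $R_j$ be one that does not involve $\iota_j$. By Chen and Shao \cite[Theorem 2.1]{chen}, the Kolmogorov distance between $\sum_jg_j+R$ and $N(0,1)$ is at most
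\[
C\sum_jE^*|g_j|^v+E^*\Big|R\sum_jg_j\Big|+\sum_jE^*|g_j(R-R_j)| .
\]
Take $\sum_jg_j=L_{n,p}^*/\hat\sigma$, $R=R^*/\hat\sigma$ and $R_j=E^*(R|\iota_i,\,i\ne j)$. The Hoeffding decomposition of $R$ has order at most two, so $\sum_jE^*(R-R_j)^2\le2E^*R^2$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
By Lemma \ref{cov},
\[
\frac{ES_p^2}p=\sigma^2-\frac2p\sum_{j\ge1}\min(j,p)\gamma_j=\sigma^2\Big(1-\frac bp\Big)+O(p^{-2}).
\]
Choose $p_1$ such that this is at least $\sigma^2/2$ for $p\ge p_1$. The following estimates hold almost surely, uniformly in $p_1\le p\le n^{1-\epsilon}$. By Lemma \ref{as} and \eqref{sig}, $W_{n,p}=O(\log^3n)$ and
\[
\frac{\hat\sigma^2}{\sigma^2}-1=\Psi_{n,p}+O\Big(\frac1{p^2}+\frac{\log^3n}k\Big),\qquad\Psi_{n,p}=\sqrt{\frac2k}\,W_{n,p}-\frac bp .
\]
By Lemma \ref{cs} with $v=3$ and Lemma \ref{as}, the bootstrap distribution function is within $O(k^{-1/2})$ of $\Phi(\cdot/\hat\sigma)$. By Lemma \ref{be}, the distribution function of $T_n$ is within $O(n^{-1/3})$ of $\Phi(\cdot/\sigma)$. Since $\max_x|x|\Phi'(x)=(2\pi e)^{-1/2}$, Taylor's formula gives
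\[
\sup_x|\Phi(x/\sqrt{1+z})-\Phi(x)|=\frac{|z|}{\sqrt{8\pi e}}+O(z^2),\qquad z\ge-3/4 .
\]
Also $\Var T_n=\sigma^2+O(1/n)$ and $k\ge n^\epsilon/2$. Altogether,
\begin{equation}\label{exp}
\Big|\Delta_{n,p}-\frac{|\Psi_{n,p}|}{\sqrt{8\pi e}}\Big|+\big|\Delta'_{n,p}-\sigma^2|\Psi_{n,p}|\big|=O\big(k^{-1/2}+p^{-2}+n^{-1/3}\big).
\end{equation}

If $p=p(n)$ satisfies \eqref{P} and \eqref{N} and $K_n\to\infty$, then the right side of \eqref{exp} is
\begin{equation}\label{neg}
o\big(|b|/p+2\sqrt{pK_n/n}\big).
\end{equation}
For $b=0$ this is clear from \eqref{N}. For $b\ne0$, the term $n^{-1/3}$ is handled by the inequality of arithmetic and geometric means,
\begin{equation}\label{amgm}
|b|/p+2\sqrt{pK_n/n}\ge3(|b|K_n/n)^{1/3}.
\end{equation}
It remains to prove that $\limsup|\Psi_{n,p(n)}|/r_n=1$.

Call the octave $I_l$ short if $\min_{I_l}p<2^{l/4}$. Suppose that there are infinitely many short octaves. Then $b\ne0$ by \eqref{N}. Along these octaves $\sqrt{p/n}\log^3n=o(1/p)$, so $|\Psi_{n,p(n)}|/r_n\to1$ there.

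For the other octaves, $\T_l=\{(n,p(n)):n\in I_l\}$ is a $2^l$-set when $l$ is large, with $\epsilon_0=\min(\epsilon/3,1/8)$. Moreover $\nu(\T_l)=\nu_n$, $\log l\sim\log\log n$ and $k\sim n/p$. Part 2 of Proposition \ref{main}, with arbitrary $2^l$-sets inserted for the short octaves, gives $\limsup|\Psi_{n,p(n)}|/r_n\le1$. If there are only finitely many short octaves, the same proposition with the sign of $-b$ (either sign if $b=0$) gives the reverse inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
1. Let $N=2^l$. On $I_l$, the sequence $p(n)$ runs through consecutive integers, whose number is of order $N^a$. The values $N/p$ span an interval of length of order $N^{1-a}$, in steps of order $N^{1-2a}$. Hence $\log\nu_n\sim\min(a,1-a)\log n$ and
\[
r_n^2\sim\tfrac43\,c\min(a,1-a)\,n^{a-1}\log n .
\]
Apply Theorem \ref{t1}.

2. It is enough to consider countably many $\epsilon$, and hence a fixed one. By \eqref{exp} and \eqref{neg} we only have to bound $\Psi_{n,p}$. Pairs with $n\in I_l$ and $p<2^{l/4}$ are treated like the short octaves. Group the other pairs with $n\in I_l$ and $p\le n^{1-\epsilon}$ according to the power of two $q$ with $q\le p<2q$. This gives at most $l+2$ sets $\T$, which are $2^l$-sets with $\nu(\T)\le C\min(p,n/p)$ for all their elements. Apply part 1 of Proposition \ref{main} with $x=3\log l$ and the Borel--Cantelli lemma. Since $\log\min(p,n/p)$ is of order $l$, we get, almost surely and uniformly over these pairs,
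\[
|W_{n,p}|\le(1+o(1))\sqrt{\tfrac23\log\min(p,n/p)} .
\]
This proves the inequality. The case of equality follows from part 1.

3. Carry out the proof of Theorem \ref{t1} along $n=2^{l+1}$, with the singletons $\T_l=\{(n,p(n))\}$. No condition on the oscillation of $p$ is needed for this. Along this subsequence we obtain
\[
\limsup\Delta_{n,p(n)}\big/\big(|b|/p+2\sqrt{p\log\log n/n}\big)=(8\pi e)^{-1/2},
\]
and \eqref{amgm} gives the lower bound. For the stated sequence, $\log\nu_n=o(\log\log n)$ and $p(n)\sim(b^2n/\log\log n)^{1/3}$. Hence $r_n\sim3(|b|\log\log n/n)^{1/3}$, and Theorem \ref{t1} gives equality.
\end{proof}

\subsection{Bootstrap for $U$-Statistics}

By \eqref{hoeff}, applied to the data and to the bootstrap sample,
\[
T_n=S_n/\sqrt n+R_n,\qquad T_{n,p}^*=L_{n,p}^*+R_{n,p}^*,
\]
where $R_n=\sqrt n\,U_n(h_2)$ satisfies $ER_n^2\le CD_n/n^3$. The remainder $R_{n,p}^*$ has the form required in Lemma \ref{cs}.

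\begin{proof}[Proof of Theorem \ref{t3}]
We have $ER_n^2\to0$. By Lemma \ref{be}, $\Var T_n\to\sigma^2$ and $T_n$ converges in distribution to $N(0,\sigma^2)$. Fix an outcome for which Lemma \ref{deg} holds and Lemma \ref{as} holds for all rational $\epsilon$, and let $p(n)$ satisfy \eqref{P}. Then $E^*R_{n,p}^{*2}\to0$, and \eqref{sig} gives
\[
\hat\sigma^2=ES_p^2/p+O(k^{1/s-1}\log^3n)\to\sigma^2 .
\]
So $\Delta'_{n,p}\to0$. The bound of Lemma \ref{cs} with $v=2s$ is $O(k^{1-s}\log^3n)+o(1)$. Hence $\Delta_{n,p}\to0$ as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
The proofs of Theorems \ref{t1} and \ref{t2} use the statistic only through \eqref{exp}, so we verify this relation. Now $ER_n^2=O(1/n)$, and thus $P(|R_n|>n^{-1/3})=O(n^{-1/3})$. By Lemma \ref{be},
\[
\sup_x|P(T_n\le x)-\Phi(x/\sigma)|=O(n^{-1/3}),
\]
and $\Var T_n=\sigma^2+O(n^{-1/2})$. Lemma \ref{deg} gives $(E^*R_{n,p}^{*2})^{1/2}=O(n^{-1/2}\log^3n)$, almost surely and uniformly in $p$. Hence $\Var^*T_{n,p}^*=\hat\sigma^2+O(n^{-1/3})$, and by Lemmas \ref{cs} and \ref{as},
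\[
\sup_x|P^*(T_{n,p}^*\le x)-\Phi(x/\hat\sigma)|=O(k^{-1/2}+n^{-1/3})
\]
uniformly in $p_1\le p\le n^{1-\epsilon}$. Relation \eqref{exp} follows as before.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In part 1, $(Y_t)$ has vanishing approximation constants and $\alpha>(2+\delta)/\delta$, so (A) holds. Lemma \ref{dw} applies with some $\rho>0$.

In part 2, Lemma \ref{h1} with $r=2+\delta$ gives approximation constants $a_m'$ for $(Y_t)$ with $(a_m')^{\delta/(1+\delta)}=O(m^{-a\delta/(3+2\delta)})$. Since $a\delta>3+2\delta$ and $\beta\delta>2+\delta$, (A) holds. Also $(a-1)\delta/(4+2\delta)>1$, so Lemma \ref{dw} applies with some $\rho>0$.

In part 3, Lemma \ref{h1} with $r=4+\delta$ gives $(a_m')^{\delta/(3+\delta)}=O(m^{-a\delta/(7+2\delta)})$. Both $a\delta/(7+2\delta)$ and $\beta\delta/(4+\delta)$ exceed $3$, so (B) holds. Both $(a-1)\delta/(4+2\delta)$ and $\beta\delta/(2+\delta)$ exceed $2$, so Lemma \ref{dw} applies with $\rho=1$.
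\end{proof}

\end{document}
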